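\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}

\begin{document}\parindent0pt\parskip3pt

\title[Almost sure convergence of products of $d\times d$ nonnegative matrices]{Almost sure convergence of products of $d\times d$ nonnegative matrices: a criterion without resonance, $\Pi^0_3$-completeness with resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_n$ be a product of i.i.d.\ matrices drawn from a finite family of nonnegative $d\times d$ matrices, no product of which is zero, and let $V$ be a positive vector. Outside one explicitly described resonant case, we prove that $\frac{P_nV}{\|P_nV\|}$ converges almost surely if and only if the growth functions of the diagonal blocks satisfy a finite convexity condition. The limit points of $\frac{P_n}{\|P_n\|}$ then have rank~$1$. In the resonant case there is no comparable criterion. Almost sure convergence and the almost sure rank one property are both $\Pi^0_3$-complete, for equiprobable invertible $16\times16$ matrices with nonnegative integer entries, and also for two equiprobable nonnegative matrices in $SL_{d_0}(\Z)$, where $d_0$ is a certain fixed dimension. In particular they remain undecidable with an oracle that compares Lyapunov exponents. For one such pair the convergence holds almost surely, but at no computable rate.
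\end{abstract}

\maketitle

\centerline{\sc Introduction}

\bigskip

Let $A(0),\dots,A(s-1)$ be nonnegative $d\times d$ matrices, no product of which is zero. We draw independent letters $\omega_1,\omega_2,\dots$ with probabilities $p_0,\dots,p_{s-1}>0$ and form
$$
P_n=A(\omega_1)\cdots A(\omega_n).
$$
We write $A(w)$ for the product along a word $w$, $|w|$ for the length of $w$, $\|\cdot\|$ for the sum of the absolute values of the entries, and $\one$ for the column of ones. The matrix $P_n/\|P_n\|$ itself seldom converges \cite{T1}, so the properties of interest are the following:
\begin{itemize}
\item[(C)] almost surely, $P_n\one/\|P_n\one\|$ converges;
\item[(R)] almost surely, all the limit points of $P_n/\|P_n\|$ have rank $1$.
\end{itemize}

Thomas \cite{T1} treats the case $d=2$. There both properties hold unless every matrix is diagonal or antidiagonal, and the Lyapunov exponents tell whether the convergence is exponential. For general $d$, Olivier and Thomas \cite{OT,T2} give sufficient conditions, with a view to sofic measures and Bernoulli convolutions.

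Both properties are classical when $P_n$ is eventually positive \cite{He}, and for invertible matrices under strong irreducibility and contraction \cite{BL}. The reducible case with a simple top exponent is studied in \cite{AG,BM}. When the top exponents coincide, Aoun and Sert \cite{AS} classify the stationary measures of invertible products, but this does not settle the behavior of individual trajectories. We determine how far a criterion for (C) can go in arbitrary dimension.

In Section \ref{classes} we attach to the family a finite ordered set of \emph{classes}. Each class $c$ has a \emph{growth function} $\chi_c$ and an exponent $\gamma_c$. For triangular matrices with positive diagonal these objects are simple. The classes are the indices $i$, ordered by accessibility in the graph of $\sum_kA(k)$. The function $\chi_i$ can be identified with the vector $(\log A(k)_{ii})_{0\le k<s}$, and $\gamma_i$ is a fixed positive multiple of $\sum_kp_k\log A(k)_{ii}$.

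A class is \emph{dominant} if its exponent is maximal. A \emph{source} is a minimal element of the set of dominant classes. Two distinct sources are \emph{twins} if they have the same growth function. A source $x$ is \emph{leading} if, for every chain $c_1<\dots<c_k$ of dominant classes,
\begin{equation}\label{lead}
(\chi_{c_1},\dots,\chi_{c_k})\in\operatorname{conv}\big\{(\chi_{b_1},\dots,\chi_{b_k})\;;\;x\le b_1\le\dots\le b_k,\ b_i\text{ dominant}\big\}.
\end{equation}
We call the family \emph{resonant} if it has a leading source and every leading source has a twin.

\begin{thm}\label{tame}
Consider a finite family of nonnegative matrices, no product of which is zero, with positive probabilities.

(i) If no source is leading then, almost surely, $P_nV/\|P_nV\|$ diverges for every positive vector $V$.

(ii) If some leading source has no twin then, almost surely, there is a vector $U$ such that every limit point of $P_n/\|P_n\|$ has image $\mathbb RU$, and $P_nV/\|P_nV\|\to U$ for every positive vector $V$.

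So a nonresonant family satisfies {\rm(C)} if and only if it has a leading source, and in that case it satisfies {\rm(R)}.
\end{thm}

Our main result concerns the remaining case. Recall that a property of finite objects is $\Pi^0_3$ if it has the form $\forall k\,\exists N\,\forall N'$ followed by a decidable statement. It is \emph{$\Pi^0_3$-complete} if, in addition, every $\Pi^0_3$ property reduces to it by a computable map. In the next theorem the matrices are equiprobable.

\begin{thm}\label{wild}
(i) Each of {\rm(C)} and {\rm(R)} is $\Pi^0_3$-complete for finite families of invertible $16\times16$ matrices with nonnegative integer entries.

(ii) There is an integer $d_0$ such that each of {\rm(C)} and {\rm(R)} is $\Pi^0_3$-complete for pairs of nonnegative matrices in $SL_{d_0}(\Z)$.

(iii) For some $d$, there are a pair of nonnegative matrices in $SL_d(\Z)$ and a fixed vector $U$ such that, almost surely, $P_n\one/\|P_n\one\|\to U$ and
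$$
\limsup_{n\to\infty}\frac1{\psi(n)}\Big\|\frac{P_n\one}{\|P_n\one\|}-U\Big\|=\infty
$$
for every computable sequence $\psi$ of positive rationals decreasing to $0$.

All the families constructed in the proof are resonant.
\end{thm}

After two examples and the preliminaries of Section \ref{classes}, the proofs are distributed as follows:

-- the nonresonant families, in Sections \ref{none} and \ref{one};

-- a resonant construction whose almost sure behavior reflects the worst-case behavior of another family, in Section \ref{rare};

-- a family whose worst-case behavior encodes a given $\Pi^0_3$ statement, in Section \ref{machine};

-- the three items of Theorem \ref{wild}, in Sections \ref{sixteen} and \ref{pair}.

\begin{rem}\label{rem}
(i) For rational data, {\rm(C)} and {\rm(R)} are $\Pi^0_3$. Indeed, with $X_n=P_n\one/\|P_n\one\|$, property {\rm(C)} reads
$$
\forall k\ \exists N\ \forall N',\qquad\mathbb P\Big(\max_{N\le n\le N'}\|X_n-X_N\|>\tfrac1k\Big)\le\tfrac1k.
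$$
For {\rm(R)} one replaces $\|X_n-X_N\|$ by $\|\wedge^2P_n\|/\|P_n\|^2$. So Theorem \ref{wild} says that no criterion is logically simpler than the definition.

(ii) Mere undecidability would not exclude a criterion in terms of Lyapunov exponents, but Theorem \ref{wild} does. These exponents are limits of computable sequences, and an equality or inequality between two such limits is a $\Sigma^0_2$ or $\Pi^0_2$ statement. An algorithm that may query such statements decides only $\Delta^0_3$ properties, and no $\Pi^0_3$-complete property is $\Delta^0_3$ \cite[Chapter IV]{So}. Knowing the Zariski closure of the generated group does not help, since it is computable \cite{DJK}.

(iii) Several ingredients come from earlier work. Chains of dominant classes govern the powers of a single nonnegative matrix \cite{Ro}, and the maxima of Section \ref{classes} are last passage times as in \cite{OY}. Zero patterns are combined with Birkhoff's contraction in \cite{BCG}. Worst-case properties of nonnegative products, such as being bounded or bounded away from zero, are known to be undecidable \cite{BT,CL}; these properties are $\Sigma^0_2$. Detecting the errors of a counter machine by a weighted automaton is a known idea \cite{ABK,DGM}, and so is reducing to two matrices with a cyclic permutation \cite{BT}. Gamarnik \cite{Ga} uses counter machines to prove undecidability results for random walks in an orthant.
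\end{rem}

\section{Two triangular examples}

In both examples $s=2$ and $p_0=p_1=\frac12$.

-- A nonresonant case. Let $b(0)=2$, $b(1)=\frac12$, $t\ne0$ and
$$
A(k)=\begin{pmatrix}1&1&0\\0&b(k)&0\\0&0&b(k)^t\end{pmatrix}.
$$
All the Lyapunov exponents vanish. The sources are $1$ and $3$, and we have $\chi_1=0$ and $\chi_3=t\chi_2$. The source $3$ is never leading, and the source $1$ is leading exactly when $0<t\le1$. By Theorem \ref{tame}, property (C) holds for $0<t\le1$ and fails for $t<0$ and for $t>1$.

-- A resonant case. Let $b(0),b(1)>0$ with $b(0)b(1)<1$, and
$$
A(k)=\begin{pmatrix}1&1\\0&b(k)\end{pmatrix}\oplus\begin{pmatrix}1&1\\0&1\end{pmatrix}.
$$
The sources $1$ and $3$ are twins. The corresponding rows of $P_n$ have sums $1+\Phi_n$ and $1+n$, where the sequence $\Phi_n=\sum_{k=1}^nb(\omega_{k+1})\cdots b(\omega_n)$ is tight. For $(b(0),b(1))=(1,\frac14)$ it is dominated by an integrable stationary sequence, so $\Phi_n/n\to0$ almost surely and (C) holds. For $(b(0),b(1))=(4,\frac1{16})$ the Lyapunov exponents are the same. But now the runs of about $\log_2n$ zeros that occur before time $n$ give $\limsup\Phi_n/n=\infty$, and (C) fails. Thus rare words of logarithmic length decide the matter.

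\section{The classes and their growth}\label{classes}

The \emph{pattern} of a word $w$ is the set of positions of the positive entries of $A(w)$. The patterns of the nonempty words form a finite semigroup $\mathcal S$. As in any finite semigroup, the minimal ideal contains an idempotent $\pi$, and $\pi\mathcal S\pi$ is a group with identity $\pi$. We fix a nonempty word $u$ with pattern $\pi$. Theorem \ref{tame} holds for any such choice.

Write $i\to j$ when $A(u)_{ij}>0$. This relation is transitive. A \emph{class} is a maximal nonempty set $c$ of indices such that $i\to j$ for all $i,j\in c$. There is at least one class, since $A(u)$ is not nilpotent. We write $b\le c$ when $i\to j$ for $i\in b$ and $j\in c$.

Consider the words $guu$ such that $ugu$ has pattern $\pi$. Any word $g'$ can be extended to one of them by a bounded number of letters: append $huu$, where the pattern of $h$ is the inverse in $\pi\mathcal S\pi$ of the pattern of $ug'u$. So $\omega$ almost surely has a shortest prefix of this kind, and its length has an exponential moment. Removing this prefix and repeating, we get
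$$
\omega=g_0uu\,g_1uu\cdots=(g_0u)\,v_1v_2\cdots,\qquad v_k:=ug_ku.
$$
The words $v_0,v_1,\dots$ are i.i.d.\ with pattern $\pi$, and $|v_k|=O(\log k)$ almost surely. We put
$$
P^\circ=A(g_0u),\qquad Q_N=A(v_1\cdots v_N).
$$

Let $\mathcal V$ be the semigroup generated by the possible values of $v_1$. For $v\in\mathcal V$, the diagonal block $A_c(v)$ of $A(v)$ indexed by a class $c$ is positive, and $A_c(vv')=A_c(v)A_c(v')$. The \emph{growth function} $\chi_c:\mathcal V\to\mathbb R$ is the logarithm of the spectral radius of $A_c$.

Each $v\in\mathcal V$ has the form $ugu$. The rows of $A(u)$ indexed by $c$ have a common support, and so do the columns. Hence the entries of $A_c(v)$ are comparable to each other, uniformly in $v$, and
\begin{equation}\label{qa}
\log A_c(v)_{ij}=\chi_c(v)+O(1),\qquad\chi_c(vv')=\chi_c(v)+\chi_c(v')+O(1).
\end{equation}
In particular all the $A_c(v)$ contract the Hilbert metric by a common factor $\kappa<1$ \cite[Chapter 3]{Se}. We put $S_c(n)=\chi_c(v_1\cdots v_n)$ and $S_c(0)=0$. The \emph{exponent} $\gamma_c$ is the almost sure limit of $S_c(n)/n$, and $\gamma=\max_c\gamma_c$. In almost sure estimates the implied constants may depend on $\omega$.

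\begin{lem}\label{fluct}
(i) For each $\delta>0$, almost surely and uniformly in $0\le k\le n\le N$,
$$
|S_c(n)-S_c(k)-(n-k)\gamma_c|\le\delta(n-k)+O(\log N).
$$
(ii) The processes $N^{-1/2}(S_c(\lfloor Nt\rfloor)-Nt\gamma_c)$, $0\le t\le1$, converge jointly in law to a possibly degenerate Brownian motion $(W_c)$. If $\sum\alpha_c\gamma_c=0$ and $\sum\alpha_cW_c=0$, then $\sum\alpha_c\chi_c=0$.

(iii) If $b,c$ are dominant and $\chi_b\ne\chi_c$ then, almost surely, $\max_{k\le m}(S_b(k)-S_c(k))\ge m^{1/3}$ for all large $m$.
\end{lem}

\begin{proof}
We use Gordin's martingale approximation \cite{Go}. Extend $(v_k)$ to an i.i.d.\ sequence indexed by $\Z$, with natural filtration $(\mathcal F_k)$. Let $\zeta_k$ be the limit of the normalized vectors $A_c(v_{k+1}\cdots v_n)\one$, and put $\xi_k=\log\|A_c(v_k)\zeta_k\|$. By (\ref{qa}),
$$
\xi_1+\dots+\xi_n=\log\|A_c(v_1\cdots v_n)\zeta_n\|=S_c(n)+O(1),
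$$
so $\gamma_c=\E\xi_1$. For $l\ge1$, changing $v_{k+l},v_{k+l+1},\dots$ changes $\xi_k$ by $O(\kappa^l)$. Therefore
$$
D_c(n)=\sum_{k\le n}\big(\E[\xi_k|\mathcal F_n]-\E[\xi_k|\mathcal F_{n-1}]\big)
$$
is a stationary ergodic sequence of martingale differences. With deterministic constants, it satisfies
\begin{equation}\label{mart}
|D_c(n)|\le C|v_n|,\qquad S_c(n)=n\gamma_c+D_c(1)+\dots+D_c(n)+O(1).
\end{equation}

(i) For small $|t|$ we have $\E[e^{tD_c(n)}|\mathcal F_{n-1}]\le e^{C't^2}$. So, for a suitable $C''$, the probability that $|D_c(k+1)+\dots+D_c(n)|$ exceeds $\delta(n-k)+C''\log N$ is $O(N^{-4})$. We sum over $k,n$ and apply the Borel--Cantelli lemma.

(ii) The convergence is the invariance principle for square integrable stationary ergodic martingale differences \cite[Section 18]{Bi}. If $\sum\alpha_cW_c=0$, then $\sum\alpha_cD_c(n)=0$ almost surely. If also $\sum\alpha_c\gamma_c=0$, then (\ref{mart}) shows that $\sum\alpha_c\chi_c$ is bounded on $\mathcal V$. It vanishes because $\chi_c(v^k)=k\chi_c(v)$.

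(iii) Put $\Delta=S_b-S_c$ and $m_j=2^{j^2}$. The events $(\chi_b-\chi_c)(v_{m_{j-1}+1}\cdots v_{m_j})\ge3\sqrt{m_j}$ are independent, and by (ii) their probabilities are bounded below for large $j$. So almost surely, for all large $l$, one of them occurs with $0.9\,l\le j\le l$. By (\ref{mart}), Chebyshev's inequality and the Borel--Cantelli lemma, $|\Delta(m_{j-1})|\le\sqrt{m_j}$ for large $j$. For the index $j$ just found, (\ref{qa}) gives $\Delta(m_j)\ge\sqrt{m_j}\ge m_{l+1}^{1/3}$. This proves the claim for $m_l\le m<m_{l+1}$.
\end{proof}

An \emph{itinerary} of length $N$ is a nondecreasing map $\phi$ from $\{1,\dots,N\}$ to the set of dominant classes. For a source $x$ we put
$$
S(\phi)=\sum_{k=1}^N\big(S_{\phi(k)}(k)-S_{\phi(k)}(k-1)\big),\qquad L_x(N)=\max_{\phi\ge x}S(\phi).
$$
Given a nonnegative column $T$, the number $\|Q_NT\|$ is the sum, over all the \emph{paths} $i_0\to\dots\to i_N$, of the \emph{weights} $A(v_1)_{i_0i_1}\cdots A(v_N)_{i_{N-1}i_N}T_{i_N}$. Let $R_x(N,T)$ be the total weight of the paths with $i_0\in x$. A path \emph{enters above $x$ at time $k$} if $i_k$ is its first index in a dominant class and this class is $\ge x$. Every path that meets a dominant class enters above some source.

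\begin{lem}\label{paths}
There is $\delta>0$ such that, almost surely, the following holds for every source $x$.

(i) For $T=\one$, the paths that meet no dominant class have total weight $O(e^{(\gamma-2\delta)N})$.

(ii) Uniformly in $N$, $k$ and $T$, the paths that enter above $x$ at time $k$ have total weight $O(e^{-\delta k})R_x(N,T)$.

(iii) $\log R_x(N,\one)=L_x(N)+O(\log N)$, and $L_x(N)\ge\gamma N-o(N)$.
\end{lem}

\begin{proof}
Take $\delta$ such that $\gamma_c\le\gamma-4\delta$ for every nondominant class $c$. By transitivity, a path has fewer than $d$ \emph{jumps}, meaning steps that do not stay inside a class. There are $N^{O(1)}$ choices for the times and endpoints of the jumps. Fix one choice and take $T=\one$. By (\ref{qa}) and $|v_k|=O(\log N)$, the logarithm of the total weight is, up to $O(\log N)$, the sum of the increments of $S_c$ over the stays of the path in the various classes $c$. With Lemma \ref{fluct} (i), this gives (i).

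(ii) Let $k\ge1$ and let $j$ belong to a dominant class $\ge x$. By (i), the initial segments that enter at $j$ at time $k$ have total weight at most $e^{(\gamma-2\delta)k+o(k)}$. Those that stay in $x$ until time $k-1$ and then go to $j$ have total weight at least $e^{\gamma k-o(k)}$. Both kinds have the same continuations, which proves the estimate. For $k=0$ we replace $i_0$ by an element of $x$, whose row in $A(v_1)$ has a support at least as large.

(iii) Given $\phi\ge x$, the paths with $i_0\in x$ and $i_k\in\phi(k)$ for all $k\ge1$ have total weight $e^{S(\phi)+O(\log N)}$. Conversely, for a path starting in $x$, let $\phi(k)$ be the last dominant class met up to time $k$. Over a stay in a nondominant class $c$, Lemma \ref{fluct} (i) shows that the increment of $S_c$ exceeds that of any dominant $S_b$ by at most $O(\log N)$. So the paths with given jumps have total weight at most $e^{S(\phi)+O(\log N)}$. Finally $L_x(N)\ge S_x(N)$.
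\end{proof}

\section{The case where no source is leading}\label{none}

\begin{pro}\label{behind}
If a source $x$ is not leading, there is a source $y$ such that, almost surely, $\limsup_N(L_y(N)-L_x(N))/\sqrt N>0$.
\end{pro}

\begin{proof}
Take a chain $c_1<\dots<c_k$ for which (\ref{lead}) fails, and a source $y\le c_1$. By separation there are linear forms $\ell_1,\dots,\ell_k$ such that
\begin{equation}\label{sep}
\sum_i\ell_i(\chi_{c_i})\ge1+\sum_i\ell_i(\chi_{b_i})\qquad\text{for all dominant }b_i\text{ with }x\le b_1\le\dots\le b_k.
\end{equation}
Let $h=(h_c)$ be a family of bounded functions on $[0,1]$, indexed by the dominant classes. Let $\mathcal L_x(h)$ be the supremum of $\sum_i(h_{b_i}(t_i)-h_{b_i}(t_{i-1}))$ over the dominant chains $x\le b_1<\dots<b_r$ and the times $0=t_0\le\dots\le t_r=1$. Define $\mathcal L_y$ in the same way. Both functionals are continuous for the uniform norm. By Lemma \ref{fluct} (ii), $(L_y(N)-L_x(N))/\sqrt N$ converges in law to $(\mathcal L_y-\mathcal L_x)(W')$, where $W'_c=W_c-W_x$.

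Now let $h_c$ start at $0$ and have slope $\ell_i(\chi_c-\chi_x)$ on $[\frac{i-1}k,\frac ik]$. For a nondecreasing map $\phi\ge x$ from $[0,1]$ to the dominant classes,
$$
\int_0^1h'_{\phi(t)}(t)\,dt=\int_0^{1/k}\sum_{i=1}^k\ell_i\big(\chi_{\phi(t+(i-1)/k)}-\chi_x\big)\,dt.
$$
So (\ref{sep}) gives $\mathcal L_y(h)-\mathcal L_x(h)\ge1/k$. By Lemma \ref{fluct} (ii), every linear relation among the $W'_c$ also holds among the $h_c$. Hence $h$ takes its values in the subspace on which $W'$ is nondegenerate, and it belongs to the support of the law of $W'$. It follows that the upper limit in the statement is positive with positive probability.

By (\ref{qa}), changing finitely many $v_k$ changes $L_y-L_x$ by a bounded amount. Kolmogorov's zero-one law completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tame} (i)]
By Lemma \ref{paths}, almost surely $\|Q_N\|=O(\sum_xR_x(N,\one))$, the sum being over the sources. Suppose that $Q_NV/\|Q_NV\|$ converges for some positive $V$. Then the limit has a positive entry in some source $x$, so $\|Q_N\|=O(R_x(N,\one))$. By Lemma \ref{paths} (iii), $L_y(N)-L_x(N)\le O(\log N)$ for every source $y$. This contradicts Proposition \ref{behind}. So, almost surely, the direction of $Q_NV$ diverges for every positive $V$. By stationarity the same holds for $A(v_0)Q_NV$.

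The sequence $P^\circ Q_NV$ is a subsequence of $P_nV$. The matrices $P^\circ=A(g_0)A(u)$ and $A(v_0)=A(u)P^\circ$ have the same nonzero columns, because $v_0$ and $u$ have the same pattern. Thus $\|A(u)P^\circ T\|$ is comparable to $\|P^\circ T\|$ for $T\ge0$. If the direction of $P^\circ Q_NV$ converged, so would that of $A(v_0)Q_NV$.
\end{proof}

\section{The case where a leading source has no twin}\label{one}

In this section $x$ is a leading source without twin.

\begin{lem}\label{ahead}
There is $\varepsilon>0$ such that, almost surely, $L_y(N)\le L_x(N)-N^\varepsilon$ for every source $y\ne x$ and all large $N$.
\end{lem}

\begin{proof}
Put $m_0=\lfloor N^{4^{-d}}\rfloor$ and consider the $d$ disjoint intervals $]m,m^4]$ with $m=m_0^{4^j}$, $0\le j<d$. We claim that, for large $N$, any source $x'$ and any itinerary $\phi\ge x'$,
\begin{equation}\label{gain}
\phi=b\text{ on }]m,m^4]\ \text{ and }\ \chi_b\ne\chi_{x'}\quad\Longrightarrow\quad S(\phi)\le L_{x'}(N)-m.
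\end{equation}
Indeed, Lemma \ref{fluct} (iii) gives $n\le m^4$ with $S_{x'}(n)-S_b(n)\ge m^{4/3}$. All the $S_c$ are $O(m)$ on $[0,m]$, so $n>m$. Replacing $\phi$ by $x'$ on $[1,n]$ increases $S(\phi)$ by at least $m^{4/3}-O(m)$, which proves (\ref{gain}).

Let $\phi$ realize $L_y(N)$. It takes values $c_1<\dots<c_k$ on consecutive intervals $I_1,\dots,I_k$, with $k\le d$. So some $I_i$ contains one of the intervals $]m,m^4]$. By (\ref{gain}), $\chi_{c_i}=\chi_y$, and this differs from $\chi_x$.

Fix once and for all a convex combination (\ref{lead}) for each chain, and let $p$ be the smallest positive coefficient that occurs. Each tuple $(b_1,\dots,b_k)$ in the combination for our chain defines an itinerary $\ge x$, equal to $b_j$ on $I_j$. The value $S(\phi)$ is the same convex combination of the values of these itineraries. Each of these values is at most $L_x(N)$. At least one tuple has $\chi_{b_i}\ne\chi_x$, and by (\ref{gain}) its value is at most $L_x(N)-m$. Hence $L_y(N)\le L_x(N)-pm_0$.
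\end{proof}

\begin{lem}\label{early}
Almost surely, for each fixed $n_0$, the paths such that $i_{n_0}$ is accessible from $x$ but lies outside $x$ have total weight $o(R_x(N,T))$ as $N\to\infty$, uniformly in $T$.
\end{lem}

\begin{proof}
Let $b>x$ be a class and let $j\in b$. By (\ref{qa}), the segments of length $n$ that go from $x$ to $j$ with a single jump have total weight at least $e^{S_b(n)}\sigma_b(n)$, where
$$
\sigma_b(n)=\sum_{k=1}^ne^{S_x(k)-S_b(k)-C|v_k|}
$$
and $C$ is a constant. We have $\sigma_b(n)\to\infty$. If $b$ is not dominant, this follows from $\gamma_b<\gamma_x$. If $b$ is dominant and $\chi_b\ne\chi_x$, it follows from Lemma \ref{fluct} (iii). If $\chi_b=\chi_x$, the terms are positive and i.i.d.

Given $\varepsilon>0$, choose successively $n_0<n_1<\dots<n_d$ such that
$$
\|Q_{n_i}\|e^{-S_b(n_i)}\le\varepsilon\,\sigma_b(n_{i+1})\qquad\text{for all }b>x.
$$
Let $N\ge n_d$. A path as in the statement has fewer than $d$ jumps, so it stays in one class $b>x$ throughout some $[n_i,n_{i+1}]$. The segments of length $n_{i+1}$ that do so and end at $j\in b$ have total weight
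$$
O\big(\|Q_{n_i}\|e^{S_b(n_{i+1})-S_b(n_i)}\big)=O(\varepsilon)\,e^{S_b(n_{i+1})}\sigma_b(n_{i+1}).
$$
This is $O(\varepsilon)$ times the weight of the segments from $x$ to $j$, which have the same continuations. Summing over $i$, $b$ and $j$ gives $O(\varepsilon)R_x(N,T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tame} (ii)]
For large $n$, write $P_n=P^\circ Q_NA(r)$, where $r$ is a prefix of $v_{N+1}$, and take $T=A(r)\one$. Entrywise, $T\le N^{O(1)}\one$ and $A(v_{N+1})\one\le N^{O(1)}T$. So Lemma \ref{paths} (iii) gives $\log R_y(N,T)=L_y(N)+O(\log N)$ for every source $y$.

Fix $m\ge1$ and let $n\to\infty$. We compare three sets of paths with $R_x(N,T)$, which is at most $\|Q_NA(r)\|$.

-- The paths that meet no dominant class, or enter above a source $y\ne x$, have relative weight $o(1)$, by Lemmas \ref{paths} and \ref{ahead}.

-- The paths that enter above $x$ after time $m$ have relative weight $O(e^{-\delta m})$.

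-- The paths that enter above $x$ by time $m$ and are outside $x$ at time $2m$ have relative weight $o(1)$, by Lemma \ref{early}.

All the other paths are in $x$ at times $m$ and $2m$. Hence, up to a relative error $O(e^{-\delta m})+o(1)$, the matrix $Q_NA(r)$ equals
$$
Q_m^x\,A_x(v_{m+1}\cdots v_{2m})\,M_n,
$$
where $Q_m^x$ consists of the columns of $Q_m$ indexed by $x$ and $M_n$ is nonnegative. By contraction of the Hilbert metric, the nonzero columns of this product, once normalized, are within $O(\kappa^m)$ of a vector $U_m$ that does not depend on $n$.

So every limit point of $Q_NA(r)/\|Q_NA(r)\|$ is within $O(e^{-\delta m}+\kappa^m)$ of a matrix $U_m\ell$, where $\ell$ is a nonnegative row of norm $1$. Applying one fixed limit point to $\one$, we see that $U_m$ has a limit $U'$. Therefore all the limit points have the form $U'\ell$.

Finally $U'$ lies in the closed cone spanned by the columns of $A(v_1)$. Since $A(u)P^\circ A(v_1)$ has the same pattern as $A(v_1)$, we have $P^\circ U'\ne0$. The statement holds with $U=P^\circ U'/\|P^\circ U'\|$.
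\end{proof}

\section{The almost sure divergence caused by rare words}\label{rare}

We now generalize the second example. Take an alphabet of $s\ge2$ equiprobable letters, and nonnegative square matrices $F(a)$ and $G(a)$ for each letter $a$. Put $f(w)=\|F(w)\|$ and $g(w)=\|G(w)\|$. We assume that
\begin{equation}\label{hyp}
f=O(g)\qquad\text{and}\qquad\lim_{n\to\infty}\tfrac1n\log g(\omega_1\cdots\omega_n)<0\quad\text{almost surely}.
\end{equation}
Define
\begin{equation}\label{A}
A(a)=\begin{pmatrix}1&{}^t\one\\0&F(a)\end{pmatrix}\oplus\begin{pmatrix}1&1&{}^t\one\\0&1&0\\0&0&G(a)\end{pmatrix}.
\end{equation}
The dominant classes are the three displayed diagonal entries equal to $1$. They have the same growth function and two of them are sources, so the family is resonant.

In $P_n$, the first rows of the two summands have disjoint supports. Their sums are $1+\Phi_n$ and $1+n+\Gamma_n$, where
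$$
\Phi_n=\sum_{k=1}^nf(\omega_{k+1}\cdots\omega_n),\qquad\Gamma_n=\sum_{k=1}^ng(\omega_{k+1}\cdots\omega_n).
$$
By (\ref{hyp}), all the other rows are almost surely bounded, and so is the ratio
$$
\rho_n=\frac{\Phi_n}{n+\Gamma_n}.
$$
Let $U_*$ be the basis vector given by the first index of the second summand. For $K\ge1$, we say that a word $w$ is a \emph{$K$-witness} if
$$
f(w)\ge(2s)^{|w|}\qquad\text{and}\qquad\sum_{v\text{ suffix of }w}g(v)\le Kf(w).
$$
The suffixes include $w$ and the empty word.

\begin{pro}\label{transfer}
Assume (\ref{hyp}).

(i) If $f(w)/(1+g(w))\to0$ as $|w|\to\infty$, then {\rm(C)} holds with limit $U_*$, and {\rm(R)} holds.

(ii) Let $w_j$ be $K_j$-witnesses of strictly increasing lengths. There is $c>0$ such that almost surely, for all large $j$, we have $\rho_n\ge c/K_j$ for some $n\ge|w_j|$.

(iii) If there are infinitely many $K$-witnesses for some $K$ then, almost surely, $P_n\one/\|P_n\one\|$ diverges and $P_n/\|P_n\|$ has a limit point of rank $2$.
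\end{pro}

\begin{proof}
(i) For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $\Phi_n\le\varepsilon(n+\Gamma_n)+C_\varepsilon$. So $\rho_n\to0$, and one row of $P_n$ dominates all the others.

(ii) Extend $\omega$ to negative times. Then $\Gamma_m$ is at most $\sum_{k\le m}g(\omega_{k+1}\cdots\omega_m)$. This sum is stationary in $m$. It is finite by (\ref{hyp}), because the subadditive ergodic theorem gives the same exponent in both directions of time. By Birkhoff's ergodic theorem, there is a constant $C_1$ such that $\mathcal T=\{m\ge1\;;\;\Gamma_m\le C_1\}$ almost surely has lower density greater than $\frac12$.

Let $w=w_j$, $l=|w|$ and $I=ls^l$. Define stopping times by
$$
\tau_1=\min\mathcal T,\qquad\tau_{i+1}=\min\{m\in\mathcal T\;;\;m\ge\tau_i+l\}.
$$
The words of length $l$ that follow these times are independent and uniform. So the probability that none of the first $I$ equals $w$ is at most $e^{-l}$, which is summable in $j$. Moreover $\mathcal T\cap[1,\tau_I]$ has at most $Il$ elements, so $\tau_I\le2Il$ for large $j$.

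Almost surely, for all large $j$, the word $w$ therefore occurs just after some time $m\in\mathcal T$ with $n:=m+l\le2l^2s^l+l\le(2s)^l$. At this time $n$,
$$
\Phi_n\ge f(w)\ge n,\qquad\Gamma_n\le\Gamma_m\,g(w)+\sum_{v\text{ suffix of }w}g(v)\le(C_1+1)K_jf(w).
$$
Hence $\rho_n\ge1/((C_1+2)K_j)$.

(iii) Along $\mathcal T$ we have $\rho_n\to0$, so $U_*$ is a limit point of $P_n\one/\|P_n\one\|$. By (ii), $\rho_n$ is bounded below along another sequence. Along it the two distinguished rows are both comparable to $\|P_n\|$, and they have disjoint supports.
\end{proof}

\section{The products that count the errors of a machine}\label{machine}

We work with either of the following choices:
$$
\theta=3,\quad J=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\text{or}\qquad\theta=\frac{3+\sqrt5}2,\quad J=\frac1\theta\,\Theta,\quad\Theta=\begin{pmatrix}2&1\\1&1\end{pmatrix}.
$$
In both cases $J$ has Euclidean operator norm $1$. Diagonalizing $J$ shows that all the entries of all the $J^k$, $k\ge1$, exceed $\frac14$, and hence exceed $\theta^{-2}$.

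\begin{pro}\label{proper}
Let $\mathcal R(\nu,m,t)$ be a decidable predicate on $\N^3$. There are a finite alphabet $\Sigma$ and an algorithm which computes, from $\nu$, matrices $B(a)$, $a\in\Sigma$, with the following properties. They have size $12\times12$, their entries lie in $\N[\theta,\theta^{-1}]$, their determinants are powers of $\theta$, and $\|B(w)\|\ge\theta^{-2}$ for all $w$. Moreover:

(i) if $\{t\;;\;\mathcal R(\nu,m,t)\}$ is finite for every $m$, then $\|B(w)\|\to\infty$ as $|w|\to\infty$;

(ii) if $\mathcal R(\nu,m,t)$ holds, there is a word $w$ with $|w|\ge t$ and $\|B(w)\|\le C\theta^{6\cdot2^m}$, where $C$ is an absolute constant.
\end{pro}

We use machines with four counters that take values in $\Z$. A \emph{configuration} is a vector $(x_0,\dots,x_4)\in\Z^5$, where $x_0$ is the number of the state. A \emph{transition} $a$ consists of an initial state $p$, a final state $p'$, a set $I\subset\{1,\dots,4\}$ of tested counters, and integer increments $u_1,\dots,u_4$. It is \emph{legal} if $x_0=p$ and $x_i=0$ for all $i\in I$. Its effect is to set $x_0=p'$ and to add $u_i$ to each $x_i$. A machine is a finite set $\Sigma$ of transitions, one of which is distinguished and denoted by $\star$.

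Any word $w$ on $\Sigma$ can be executed by force. We start from the zero configuration. Before each letter we reset $x_0$ to $p$ and the tested counters to $0$, so that the transition becomes legal. After the last letter we reset all five coordinates to $0$. The \emph{cost} $E(w)$ is the sum of the absolute values of all the changes made by these resets. We denote by $H(w)$ the number of letters $\star$ in $w$.

\begin{lem}\label{cost}
Let $D=\operatorname{diag}(\theta^3,\theta^{-3})$. Put $B_0(a)=D^{-p}JD^{p'}$. For $1\le i\le4$, put $B_i(a)=JD^{u_i}$ if $i\in I$ and $B_i(a)=D^{u_i}$ otherwise. Then the matrices
$$
B(a)=B_0(a)\oplus\dots\oplus B_4(a)\oplus\theta^{-H(a)}\begin{pmatrix}1&1\\0&1\end{pmatrix}
$$
satisfy
\begin{equation}\label{EH}
\theta^{E(w)/5-2}\le\|B(w)\|-(|w|+2)\,\theta^{-H(w)}\le10\,\theta^{3E(w)}.
\end{equation}
\end{lem}

\begin{proof}
The middle term is $\sum_{i=0}^4\|B_i(w)\|$. We have $B_i(w)=D^{y_0}JD^{y_1}J\cdots JD^{y_h}$, where $-y_0,\dots,-y_h$ are the changes made by the successive resets of $x_i$. Put $E_i=\sum_j|y_j|$, so that $E(w)=\sum_iE_i$. Using the Euclidean operator norm, we get $\|B_i(w)\|\le2\theta^{3E_i}$.

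Now delete the factors $D^0$. At most $E_i$ powers of $D$ remain, together with at most $E_i+1$ positive powers of $J$, and any two powers of $D$ are separated by a power of $J$. Keeping only the larger entry of each power of $D$ gives
$$
\|B_i(w)\|\ge\theta^{3E_i}\theta^{-2(E_i+1)}=\theta^{E_i-2}.
$$
Since $\max_iE_i\ge E(w)/5$, the lemma follows.
\end{proof}

A bounded cost allows a bounded number of arbitrary changes of state. So we need a machine that cannot produce many letters $\star$ with the help of a few such errors.

\begin{proof}[Proof of Proposition \ref{proper}]
\emph{An auxiliary program.} Consider the following program, whose input $m$ is in the first register.
\begin{quote}
Clear the other registers. Add $\nu$ to the second register. Then, for $t=0,1,2,\dots$, evaluate $\mathcal R(\nu,m,t)$, and pass through a \emph{marked} state if it is true.
\end{quote}
It can be run by a deterministic machine with finitely many registers in $\N$, using the instructions ``add $1$'' and ``subtract $1$ if possible, and branch accordingly'' \cite{Mi}, together with a single instruction ``add $\nu$''.

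Following Minsky, we store the registers as the exponents of the primes $2,3,5,\dots$ in one positive integer $n$. We also multiply $n$ at each step by an extra prime, larger than twice each of the others. Then $n$ at least doubles at each step. Each instruction becomes a finite set of branches of the form
\begin{equation}\label{branch}
n=\alpha j+\beta\ \longmapsto\ n'=\alpha'j+\beta'\qquad(j\in\N),
\end{equation}
where $\alpha\ge1$ and $\beta\ge0$. Each branch has its next state, and exactly one branch applies to each $n$. The number of branches does not depend on $\nu$.

For $\mu\ge1$, let $\mathcal N(\mu)$ be the set of the values of $n$ at the visits to the marked state, starting from $n=\mu$. Let $m$ be the exponent of $2$ in $\mu$. Then $\mathcal N(\mu)$ has exactly one element for each $t$ such that $\mathcal R(\nu,m,t)$ holds, and this element is at least $\max(t,\mu)$.

\emph{The machine.} We describe the counters in the coordinates
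$$
X=x_1,\qquad Y=x_2,\qquad\mu=x_1+x_3,\qquad Z=x_1+x_4.
$$
So a transition may test $X=0$, $Y=0$, $X=\mu$ or $X=Z$, and may add any integer vector to $(X,Y,\mu,Z)$. None of our transitions changes $\mu$. A \emph{loop} is a transition from a new state to itself, and may be used any number of times.

A branch (\ref{branch}) is simulated by five successive transitions: add $(-\beta,\beta')$ to $(X,Y)$; a loop adding $(-\alpha,\alpha')$; test $X=0$; a loop adding $(1,-1)$; test $Y=0$. From $(X,Y)=(n,0)$ they can be traversed legally if and only if the branch applies to $n$. The result is then $(n',0)$, after $3+j+n'\le5n'$ transitions.

A \emph{round} goes from state $0$ back to state $0$ as follows.
\begin{enumerate}
\item Test $X=Y=0$ and add $1$ to $X$. Run a loop adding $1$ to $X$. Test $X=\mu$.
\item Simulate the auxiliary program from its initial state. The only exit is an optional transition from the marked state.
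\item Run a loop subtracting $1$ from $X$. Test $X=Z$. Run another loop subtracting $1$ from $X$.
\item Test $X=0$, add $1$ to $Z$ and return to state $0$. This is the transition $\star$.
\end{enumerate}
There is also a transition from state $0$ to a terminal state $1$. The only transition from state $1$ is a loop subtracting $1$ from $Z$. This defines $\Sigma$, and we take the matrices of Lemma \ref{cost}.

By construction, a legal round exists from a configuration in state $0$ if and only if
\begin{equation}\label{round}
X=Y=0,\qquad\mu\ge1,\qquad0\le Z\le N\ \text{ for some }N\in\mathcal N(\mu).
\end{equation}
Its only effect is to add $1$ to $Z$. Since $n$ at least doubles at each step, the round that exits with the value $N$ has length at most $16N$.

\emph{Proof of (i).} Suppose $E(w)\le K$. Only the resets change $\mu$, so $|\mu|\le K$ throughout the forced execution. Let $N_K\ge0$ be an upper bound for the finite set $\bigcup_{1\le\mu\le K}\mathcal N(\mu)$.

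Cut $w$ before each letter that requires a nonzero change. This gives at most $K+1$ pieces, each of which is executed legally after its first reset. A piece with $h\ge1$ letters $\star$ contains $h-1$ consecutive legal rounds. They start with distinct values of $Z$, which lie in $[0,N_K]$ by (\ref{round}). Hence
$$
H(w)\le(K+1)(N_K+2).
$$
Now, by (\ref{EH}), a bound on $\|B(w)\|$ gives a bound on $E(w)$. It therefore gives a bound on $H(w)$ and, by (\ref{EH}) again, a bound on $|w|$.

\emph{Proof of (ii).} Let $N\in\mathcal N(2^m)$ correspond to $t$. Start from state $0$ with $\mu=2^m$ and $X=Y=Z=0$. Perform $N$ legal rounds with exit value $N$, go to state $1$, and bring $Z$ back to $0$. The resulting word $w$ satisfies $H(w)=N$ and $t\le|w|\le18N^2$.

In the forced execution of $w$ from the zero configuration, the first test $X=\mu$ sets $\mu=2^m$, at cost $2^m$. The only other cost is that of the final reset, which is $2^m+1$. By (\ref{EH}),
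\[
\|B(w)\|\le10\,\theta^{6\cdot2^m+3}+(18N^2+2)\,\theta^{-N}\le C\theta^{6\cdot2^m}.\qedhere
\]
\end{proof}

\section{The case of the $16\times16$ integer matrices}\label{sixteen}

Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete \cite[Chapter IV]{So}. Hence any $\Pi^0_3$ property of $\nu$ says that a certain recursively enumerable set, depending effectively on $(\nu,m)$, is finite for every $m$. Let $\mathcal R(\nu,m,t)$ state that this set receives a new element at step $t$ of its enumeration. The property then reads
\begin{equation}\label{pi3}
\{t\;;\;\mathcal R(\nu,m,t)\}\ \text{ is finite for every }m.
\end{equation}
Take the matrices $B(1),\dots,B(s)$ of Proposition \ref{proper}. If (\ref{pi3}) holds, then $\|B(w)\|\to\infty$. If it fails, then $\|B(w)\|$ is bounded on an infinite set of words. By Remark \ref{rem} (i), it remains to turn this alternative into the alternative of Proposition \ref{transfer}.

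Let $C\ge1$ be an integer bounding all the $\|B(a)\|$ and $\|B(a)^{-1}\|$. If $v$ is obtained by deleting the first $i$ letters of $w$, then
\begin{equation}\label{suffix}
\|B(v)\|\le C^i\|B(w)\|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{wild} (i)]
Take $\theta=3$ and add a letter $0$ with $B(0)=B(1)$. Choose an integer $M\ge\max(2C,2s+2)$ and a positive rational $\eta<(MC)^{-s-1}$. Let $F(0)$ be the scalar $\eta$, let $F(a)=M$ for $a\ne0$, and put $G(a)=F(a)B(a)$. Then (\ref{hyp}) holds, because $\|B(w)\|\ge\theta^{-2}$ and $\eta C(MC)^s<1$.

If (\ref{pi3}) holds, then $f(w)/g(w)=1/\|B(w)\|\to0$, and Proposition \ref{transfer} (i) gives (C) and (R). Otherwise there are $K\ge1$ and infinitely many words $w$ on $\{1,\dots,s\}$ with $\|B(w)\|\le K$. For these words $f(w)=M^{|w|}$ and, by (\ref{suffix}),
$$
\sum_{v\text{ suffix of }w}g(v)\le K\sum_{i\ge0}M^{|w|-i}C^i\le2Kf(w).
$$
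So they are $2K$-witnesses, and both (C) and (R) fail.

The matrices (\ref{A}) are invertible, nonnegative and rational, of size $2+2+12=16$. We multiply them by a common denominator.
\end{proof}

\begin{rem}
The normalized columns of a product of matrices (\ref{A}) always converge almost surely, by (\ref{hyp}). Replace $A(a)$ by $\left(\begin{smallmatrix}A(a)&\one\\0&0\end{smallmatrix}\right)$. This adds the column $P_{n-1}\one$ to the product. So, if singular matrices are allowed, the almost sure convergence of all the normalized columns is $\Pi^0_3$-hard in dimension $17$.
\end{rem}

\section{The case of two matrices with determinant one}\label{pair}

\begin{proof}[Proof of Theorem \ref{wild} (ii)]
We now take $\theta=\frac{3+\sqrt5}2$, and keep the notation $B$, $s$, $C$.

\emph{Reduction to two letters.} Put $q=s+3$. We read successive bits at successive positions $j\in\{1,\dots,q\}$, taken modulo $q$. A bit $1$ at a position $j\le s$ \emph{emits} the letter $j$. At the positions $s+1,s+2,s+3$ the expected bits are $1,1,0$, and any other bit there is \emph{wrong}. Choose powers $M$ and $\eta$ of $\theta$ such that
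$$
\Lambda:=M\theta^{1-q}\ge\max(4^q,2C),\qquad\eta<(MC)^{-q}.
$$
For a bit $\epsilon$ read at position $j$, put
$$
(\lambda_j(\epsilon),G_j(\epsilon))=\begin{cases}(M,\ MB(j))&\text{if it emits }j,\\(\eta,\ \eta I_{12})&\text{if it is wrong},\\(\theta^{-1},\ \theta^{-1}I_{12})&\text{otherwise}.\end{cases}
$$
Let $F(\epsilon)$ and $G(\epsilon)$ be the cyclic block matrices whose only nonzero blocks are $\lambda_j(\epsilon)$ and $G_j(\epsilon)$ respectively, at the places $(j,j+1)$.

Then $f=\sum_jf_j$ and $g=\sum_jg_j$. Here $f_j(v)$ is the product of the scalars obtained by reading $v$ from position $j$, and $g_j(v)=f_j(v)\|B(v^{(j)})\|$, where $v^{(j)}$ is the emitted word. If this reading has $k$ wrong bits, then
\begin{equation}\label{wrong}
g_j(v)\le12\,(MC)^{|v|}\eta^k.
\end{equation}
In a random sequence the wrong bits have frequency $\frac3{2q}$, so (\ref{hyp}) holds.

Suppose that (\ref{pi3}) holds, and let $\varepsilon>0$. There is $l$ such that $f_j(v)\le\varepsilon g_j(v)$ whenever $|v^{(j)}|\ge l$. If $|v^{(j)}|<l$, then $f_j(v)\le M^l\theta^{l-|v|}$. Hence $f(v)/(1+g(v))\to0$, and (C) and (R) hold for the pair (\ref{A}).

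In the other direction, code the letter $a$ by the block $0^{a-1}1\,0^{s-a}110$. Let $\widehat w$ be the code of a word $w$ with $\|B(w)\|\le K$, where $K\ge1$. Then
$$
f(\widehat w)\ge f_1(\widehat w)=\Lambda^{|w|}\ge4^{|\widehat w|}.
$$
Consider first a suffix $v$ of $\widehat w$ that starts in the $i$th block and is read from its true position $j$. By (\ref{suffix}), $g_j(v)\le M\Lambda^{|w|-i}C^iK$. These terms add up to at most $qMK\Lambda^{|w|}$.

Consider next a suffix $v$ read from any other position. The factor $110$ occurs in $\widehat w$ only at the ends of the blocks, so the reading has at least $|v|/q-2$ wrong bits. By (\ref{wrong}), these terms and the empty suffix have a bounded sum. We conclude that
\begin{equation}\label{code}
\widehat w\text{ is a }C'K\text{-witness, with }C'\text{ independent of }w\text{ and }K.
\end{equation}
So (C) and (R) both fail when (\ref{pi3}) fails.

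\emph{Reduction to $SL(\Z)$.} The two matrices (\ref{A}) have entries in $\N[\theta,\theta^{-1}]$ and determinants of the form $\pm\theta^k$. Let $A'(\epsilon)$ denote their images under the Galois conjugation $\theta\mapsto\theta^{-1}$. Multiply both matrices by $\theta^L$, with $L\ge1$ so large that their entries lie in $\N[\theta]$ and $\|A'(\epsilon)\|\le1$.

Now substitute the matrix $\Theta$ for $\theta$ in every entry. We obtain nonnegative integer matrices $\widetilde A(\epsilon)$ of size $d_0=2(13q+3)$, which does not depend on $\nu$. Let $\Pi$ and $\Pi'$ be the spectral projections of $\Theta$ for its eigenvalues $\theta$ and $\theta^{-1}$. Then
$$
\widetilde A(\epsilon)=A(\epsilon)\otimes\Pi+A'(\epsilon)\otimes\Pi'.
$$
Hence $\det\widetilde A(\epsilon)=\det A(\epsilon)\det A'(\epsilon)=1$, and the products satisfy
\begin{equation}\label{tensor}
\widetilde P_n=P_n\otimes\Pi+O(1),\qquad\|P_n\|\ge\theta^{Ln}.
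\end{equation}
The matrix $\Pi$ is positive and has rank $1$. So each of (C) and (R) holds for $\widetilde P_n$ if and only if it holds for $P_n$. The new pair is still resonant: its dominant classes are three diagonal blocks equal to $\Theta^L$, two of which are sources.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wild} (iii)]
Let $\mathcal R(\nu,m,t)$ state that some Turing machine of index at most $m$ halts on the empty input after exactly $t$ steps. Then (\ref{pi3}) holds. So, for the pair just constructed, $\widetilde P_n\one/\|\widetilde P_n\one\|$ converges almost surely to the normalization $U$ of $U_*\otimes\Pi\one$. The first entry of $U$ is zero. By (\ref{tensor}), the first entry of $\widetilde P_n\one/\|\widetilde P_n\one\|$ is at least a positive constant times $\rho_n$, for large $n$.

Given $\psi$, let $n(m)$ be the least $n$ such that $\psi(n)\le3^{-7\cdot2^m}$. This function is computable. So for infinitely many $m$ there is $t>n(m)$ with $\mathcal R(\nu,m,t)$, since otherwise the halting problem would be decidable. For these $m$, Proposition \ref{proper} (ii) and (\ref{code}) give $O(\theta^{6\cdot2^m})$-witnesses of length greater than $n(m)$.

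We extract a subsequence with strictly increasing lengths and apply Proposition \ref{transfer} (ii). There is $c>0$ such that almost surely, for infinitely many $m$, some $n>n(m)$ satisfies
$$
\rho_n\ge c\,3^{-6\cdot2^m}\ge c\,3^{2^m}\psi(n).
$$
There are only countably many computable $\psi$, so the conclusion holds for all of them on one event of probability $1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABK} S. Almagor, U. Boker and O. Kupferman, \emph{What's decidable about weighted automata?}, Proceedings of ATVA 2011.

\bibitem{AG} R. Aoun and Y. Guivarc'h, \emph{Random matrix products when the top Lyapunov exponent is simple}, J. Eur. Math. Soc. 22 (2020).

\bibitem{AS} R. Aoun and C. Sert, \emph{Stationary probability measures on projective spaces 2: the critical case}, arXiv:2305.02879.

\bibitem{BM} P. G. Barrientos and D. Malicet, \emph{Limit theorems for random matrix products with a simple top Lyapunov exponent}, arXiv:2610.12678.

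\bibitem{BCG} L. Bienvenu, S. Cifuentes and H. Gimbert, \emph{Characterizing normality via automata and random matrix products}, arXiv:2604.12457.

\bibitem{Bi} P. Billingsley, \emph{Convergence of probability measures}, 2nd ed., Wiley, 1999.

\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, \emph{The boundedness of all products of a pair of matrices is undecidable}, Systems Control Lett. 41 (2000).

\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of random matrices with applications to Schr\"odinger operators}, Birkh\"auser, 1985.

\bibitem{CL} W. Czerwi\'nski, E. Lefaucheux, F. Mazowiecki, D. Purser and M. A. Whiteland, \emph{The boundedness and zero isolation problems for weighted automata over nonnegative rationals}, Proceedings of LICS 2022, arXiv:2205.13516.

\bibitem{DGM} L. Daviaud, P. Guillon and G. Merlet, \emph{Comparison of max-plus automata and joint spectral radius of tropical matrices}, arXiv:1612.02647.

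\bibitem{DJK} H. Derksen, E. Jeandel and P. Koiran, \emph{Quantum automata and algebraic groups}, J. Symbolic Comput. 39 (2005).

\bibitem{Ga} D. Gamarnik, \emph{Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results}, arXiv:math/0204268.

\bibitem{Go} M. I. Gordin, \emph{The central limit theorem for stationary processes}, Dokl. Akad. Nauk SSSR 188 (1969).

\bibitem{He} H. Hennion, \emph{Limit theorems for products of positive random matrices}, Ann. Probab. 25 (1997).

\bibitem{Mi} M. Minsky, \emph{Computation: finite and infinite machines}, Prentice-Hall, 1967.

\bibitem{OY} N. O'Connell and M. Yor, \emph{Brownian analogues of Burke's theorem}, Stochastic Process. Appl. 96 (2001).

\bibitem{OT} \'E. Olivier and A. Thomas, \emph{Projective convergence of columns for inhomogeneous products of matrices with nonnegative entries}, arXiv:0908.4171.

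\bibitem{Ro} U. G. Rothblum, \emph{Algebraic eigenspaces of nonnegative matrices}, Linear Algebra Appl. 12 (1975).

\bibitem{Se} E. Seneta, \emph{Non-negative matrices and Markov chains}, Springer, 1981.

\bibitem{So} R. I. Soare, \emph{Recursively enumerable sets and degrees}, Springer, 1987.

\bibitem{T1} A. Thomas, \emph{Almost sure convergence of products of $2\times2$ nonnegative matrices}, arXiv:1302.4715.

\bibitem{T2} A. Thomas, \emph{Normalized image of a vector by an infinite product of nonnegative matrices}, arXiv:1808.09803.

\end{thebibliography}

\end{document}
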